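# On the error exponent of variable-length feedback codes over finite-state channels without ergodicity

Claude

*Autonomous unpublished manuscript*

**Abstract.** The reliability function of finite-state channels with output feedback is studied for variable-length block codes, with no ergodicity or connectivity assumption. A single-letter formula is obtained for every finite-state Markov channel whose state is causally observed at both ends. This removes the irreducibility hypothesis from the theorem of Como, Yüksel and Tatikonda. Below capacity, the function is infinite up to a threshold rate, possibly zero, and is then the upper envelope of finitely many straight lines. The formula also holds, with multi-letter capacities, for unifilar channels whose initial state is known and whose later states are hidden from the receiver. Here each end component must either lead to positive capacity or permit no signalling at all, and an example shows that this condition cannot be dropped. In both settings, if the capacity is positive and $\log\log M\le\log(1/\epsilon)=O(\log M)$, the least expected decoding time for $M$ messages and error probability $\epsilon$ is determined within $O(\log\log M)$. The order of this remainder is optimal.

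## 1 Introduction

Feedback does not raise the capacity $C$ of a discrete memoryless channel (DMC), but it greatly improves reliability when the decoding time may depend on the outputs. Burnashev [5] showed that the best error exponent at average rate $R$ is then

$$E(R)=D\,(1-R/C),\qquad 0<R<C,\tag{1}$$

where $D$ is the largest divergence between the output laws of two inputs. Como, Yüksel and Tatikonda [6] extended (1) to finite-state Markov channels whose state is observed at both ends. They assumed that every stationary choice of inputs makes the state chain irreducible. This excludes channels in which something irreversible can happen, such as a failure, the use of a finite resource, or a permanent change of mode.

The present paper removes that assumption. We prove that for every such Markov channel, at all rates below capacity,

$$E(R)=\max\ \frac{1-R\;\mathbb E[1/C(S_\theta)]}{\mathbb E[V(S_\theta)]}.\tag{2}$$

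The maximum runs over finitely many stationary rules for steering the state and stopping it at a time $\theta$. The quantity $C(s)$ is the capacity of the end component that contains $s$. The quantity $V(s)$ is the least time per nat needed to confirm a tentative decision made there. Formula (2) also covers unifilar channels with a hidden state and a known initial state, provided that every end component either leads to positive capacity or is useless (Assumption 1).

Several things happen that (1) does not allow. The reliability function can have corners, and it can jump from infinity to a finite value below capacity. When the state is hidden, it can exceed the Burnashev exponent of every single component, because the two hypotheses of the confirmation phase can be sent into different components.

For DMCs, Yamamoto and Itoh [16] attained (1) with alternating communication and confirmation phases. Berlin, Nakiboğlu, Rimoldi and Telatar [3] found the same two phases in the converse. Nakiboğlu and Gallager [10] treated cost constraints, which lead to concave reliability functions. Finite-length bounds were given by Polyanskiy, Poor and Verdú [12] and by Yavas and Tan [18]. Yavas [17] recently identified the second-order term for DMCs with $D<\infty$. We do not improve on these memoryless results.

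For channels with memory, the closest work after [6] is that of Anastasopoulos and Wu. They considered unifilar channels with strictly positive kernels and ergodic behaviour. They proved a straight-line upper bound by means of a decision process on pairs of states [1], and conjectured a matching lower bound [2]. Heidari, Anastasopoulos and Pradhan [9] gave a multi-letter upper bound for hidden state processes that need not be ergodic, without a matching scheme. To our knowledge, the reliability function has not been determined for channels with irreversible transitions.

We use the pair process of [1], the threshold decoder of [12], the three-phase layout of [18], and the idea from [3] of splitting time at a posterior threshold. End components are due to de Alfaro [7]. Solving each component first and then choosing among them follows Ross and Varadarajan [14]. The main new difficulty lies in the converse. A code may send information in several components, spread its messages over different states, and abandon some messages in states from which they cannot recover. We handle this by averaging over the times at which the information density crosses each level, and by drawing a competing message that shares the true state.

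Section 2 gives the model and the main result, Theorem 1. Section 3 extracts a communication phase and a binary test from an arbitrary code. Section 4 bounds the duration of the test and completes the converse. Section 5 describes an optimal scheme, Section 6 gives examples, and Section 7 concludes. The lemmas are proved in the appendices.

## 2 Statement of the problem and main result

### 2.1 Unifilar channels and Markov channels

The input, output and state sets $\mathcal X,\mathcal Y,\mathcal S$ are finite, and logarithms are natural. The letter $c$ denotes a positive constant that may change from line to line. It depends only on the channel and on parameters declared fixed. We often use Ville's inequality: a nonnegative supermartingale that starts at $1$ ever reaches $e^z$ with probability at most $e^{-z}$.

**Definition 1.** A *unifilar channel* consists of a kernel $P(y|s,x)$, a map $g$ and an initial state $S_0=s_0$ known at both ends. The output $Y_t$ has law $P(\cdot|S_{t-1},X_t)$, and $S_t=g(S_{t-1},X_t,Y_t)$. The state is *observed* if $g$ does not depend on the input.

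A Markov channel in the sense of [6] becomes a unifilar channel with observed state once the next state is included in the output. A random initial state known at both ends is handled by adding a new initial state, from which the old one is drawn and output. These changes alter decoding times by at most two channel uses.

A *strategy* $f$ maps each output word to the next input. We write $P_{s,f}$ for its output law from state $s$, and $\lambda$ for the least positive entry of $P$.

### 2.2 Components and stopping problems

Consider any finite controlled Markov chain, with states $z$, actions $u$ and next state $z'$. An *end component* is a set of states, with a nonempty set of actions at each, such that these actions never leave the set and make it strongly connected. The maximal end components are disjoint, and we call them *components*. Their state–action pairs are *internal*, and all other pairs are *external*. A component is *closed* if all actions at its states are internal. A law on state–action pairs is *invariant* if $z$ and $z'$ have the same distribution under it.

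For a cost $\varphi$ with values in $[0,\infty]$, put

$$\mathcal R\varphi(z)=\inf\ \mathbb E[\varphi(Z_\theta)\mid Z_0=z].$$

The infimum is over all policies and stopping times of finite mean, possibly randomized and history dependent. A *rule* assigns to each state either an action or the decision to stop. We only use rules that stop almost surely from the initial state in question, and these have finite mean duration. Let $p_*$ be the least positive probability with which a rule, started at some state, stops at a given state.

**Lemma 1.**

(a) Under every policy, the total number $J$ of external steps satisfies $\mathbb EJ^2\le c$.

(b) Let $d$ be a finite reward on the internal pairs of a component $B$, and let $D_B$ be its largest mean under an invariant law of these pairs. There is a function $h$ on $B$ with

$$D_B+h(z)=\max_{u\text{ internal}}\big\{d(z,u)+\mathbb E[h(z')\mid z,u]\big\}.\tag{3}$$

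(c) If $\mathcal R\varphi(z)<\infty$, it is attained by a rule, and it equals $\mathcal R(\varphi\wedge N)(z)$ for all large $N$. For finite $\varphi$, $\mathcal R\varphi$ is the largest function $\psi\le\varphi$ with $\psi(z)\le\mathbb E[\psi(z')|z,u]$ for all $(z,u)$. It is constant on each component.

Thus both $D_B$ and $\mathcal R\varphi$ are values of finite linear programs.

### 2.3 Capacity of a component

The channel state is a controlled chain whose actions are the inputs. Fix one of its components $A$. The receiver may lose track of the state in $A$, but it can recover it exactly. The next lemma is a controlled counterpart of exact synchronization for sources [15].

**Lemma 2.** Suppose that the transmitter has used internal inputs since a time at which the state $s\in A$ was known at both ends. For each $s'\in A$ there is a protocol with internal inputs that ends in state $s'$, at a stopping time of the outputs. Its mean duration is at most $c$, whatever the past.

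We call this protocol a *reset*. Let $I_n(s)$ be the largest value of $I(U;Y_1^n)$ over random internal strategies $U$ started at $s\in A$.

**Lemma 3.** There is a number $C_A\ge0$ with $|I_n(s)-nC_A|\le c$ for all $n$ and $s\in A$. Moreover, each $s\in A$ has a law $Q_s$ on output sequences such that

$$\mathbb E_{s,f}\log\frac{P_{s,f}(Y_1^\sigma)}{Q_s(Y_1^\sigma)}\le C_A\,\mathbb E_{s,f}\sigma+c\tag{4}$$

whenever $\sigma$ is a stopping time of finite mean and $f$ uses internal inputs up to time $\sigma$.

The number $C_A$ is the feedback capacity of the channel restricted to $A$; compare [11]. Put $C(s)=C_A$ for $s\in A$, and $C(s)=0$ outside the components. Let $\mathcal S_+=\{s:C(s)>0\}$.

A state is *viable* if some policy leads from it to $\mathcal S_+$ in finite mean time. An input at a viable state is *safe* if all possible next states are viable. Every viable state has a safe input, and internal inputs on $\mathcal S_+$ are safe. A state is *dead* if all strategies started from it have the same output law.

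**Assumption 1.** Either (i) the state is observed, or (ii) every state that lies in a component is viable or dead.

Case (i) covers all finite-state Markov channels with state information at both ends. Case (ii) holds, for instance, if every closed component has positive capacity. It also allows absorbing failure states.

### 2.4 The cost of confirmation

The *pair chain* follows two hypotheses about the transmitter. Its states are the pairs $(s,s')$ with $s'$ viable, together with an absorbing state $\dagger$. An action is a pair $(x,x')$ with $x'$ safe at $s'$. The output $y$ is drawn from $P(\cdot|s,x)$. If $P(y|s',x')=0$, the second hypothesis is refuted and the chain moves to $\dagger$. Otherwise it moves to $(g(s,x,y),g(s',x',y))$. The reward is

$$d=D\big(P(\cdot|s,x)\,\|\,P(\cdot|s',x')\big).$$

This is finite on the internal pairs of every component $B\ne\{\dagger\}$, so Lemma 1(b) defines $D_B$. Let $\varphi_0$ equal $1/D_B$ on $B$, zero at $\dagger$, and $\infty$ elsewhere. Define

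$$V(s)=\mathcal R\varphi_0(s,s),\qquad s\in\mathcal S_+.$$

**Lemma 4.** $V$ is finite on $\mathcal S_+$. If the state is observed, then

$$C_A=\max_\eta I(X;Y|S),\tag{5}$$

where $(S,X)\sim\eta$ and $\eta$ ranges over the invariant laws of the internal pairs of $A$. If moreover $C_A>0$, then $V=1/D_A$ on $A$. Here $D_A=\infty$ if $A$ is not closed, and

$$D_A=\max_\eta\sum_{s,x}\eta(s,x)\max_{x'}D\big(P(\cdot|s,x)\,\|\,P(\cdot|s,x')\big)\tag{6}$$

if $A$ is closed. In the observed case, $V$ is unchanged if the second hypothesis may use all states and inputs.

### 2.5 Coding schemes and main result

A *scheme* for $M$ equiprobable messages consists of a strategy for each message, a stopping time $T$ of the outputs, and a decision based on $Y_1^T$. Its error probability is $p_e$. Throughout,

$$K=\log M,\qquad L=\log(1/\epsilon).$$

An exponent $E>0$ is achievable at rate $R$ if some sequence of schemes has $M\to\infty$, $p_e\to0$, $\liminf K/\mathbb ET\ge R$ and $\liminf(-\log p_e)/\mathbb ET\ge E$. The reliability function $E(R)$ is the supremum of these exponents.

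Suppose that $s_0$ is viable. Each rule that starts at $s_0$ and stops in $\mathcal S_+$ gives a pair

$$(a,b)=\big(\mathbb E[1/C(S_\theta)],\ \mathbb E[V(S_\theta)]\big).$$

Let $\mathcal P$ be the finite set of these pairs, and define

$$F(K,L)=\min_{(a,b)\in\mathcal P}(aK+bL),\qquad C=\max_{(a,b)\in\mathcal P}1/a.$$

If $s_0$ is not viable, put $C=0$. We show in Section 3.1 that, on any unifilar channel, no rate above $C$ is achievable with vanishing error probability.

**Theorem 1.** Let Assumption 1 hold, let $s_0$ be viable, and fix $\Gamma>0$. There is a constant $c$ such that the following statements hold for all large $M$ and all $\epsilon$ with $\log K\le L\le\Gamma K$.

1. Every scheme with $p_e\le\epsilon$ has $\mathbb ET\ge F(K,L)-c\log K$.
2. Some scheme with $p_e\le\epsilon$ has $\mathbb ET\le F(K,L)+c\log K$.
3. If the state is observed and $(a,0)\in\mathcal P$, then some scheme with $p_e=0$ has $\mathbb ET\le aK+c\log K$.

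Consequently, for $0<R<C$,

$$E(R)=\max\Big\{\frac{1-aR}{b}\ :\ (a,b)\in\mathcal P,\ aR\le1\Big\},\tag{7}$$

where a term with $b=0$ is read as $+\infty$.

Under the irreducibility hypothesis of [6] there is a single component, and it is closed. Then (5) and (6) are the capacity and the Burnashev coefficient of that paper, and Theorem 1 reduces to its main theorem with a remainder term added.

## 3 An upper bound on the achievable error exponent

Fix constants $N$ and $c_0$. Consider a scheme with $K$ large, $p_e\le\epsilon$ and $\mathbb ET\le c_0K$. Let $W$ be the message, $\mathcal F_t=\sigma(Y_1^t)$ and $\mathcal G_t=\sigma(W,Y_1^t)$. Write $\pi_t(w)=\mathbb P(W=w|\mathcal F_t)$ and $\imath_t=K+\log\pi_t(W)$. The process $1/\pi_t(W)$ is a $\mathcal G$-supermartingale, and

$$\mathbb E[1-\pi_T(W)]=\mathbb E\Big[1-\sum_w\pi_T(w)^2\Big]\le2\,\mathbb E\big[1-\max_w\pi_T(w)\big]\le2\epsilon.\tag{8}$$

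### 3.1 A bound on the communication phase

Put $K'=K-4\log K$ and

$$\tau_\gamma=T\wedge\inf\{t:\imath_t\ge\gamma\},\qquad\tau=\tau_{K'},\qquad\kappa(s)=\frac1{C(s)}\wedge N.$$

These are stopping times for the transmitter, though not for the receiver. By (8), $\mathbb P(\imath_\tau<K')\le4\epsilon$. The first bound charges each nat of information to the state in which it is first gained.

**Lemma 5.** For every unifilar channel,

$$\mathbb E\tau\ge\int_0^{K'}\mathbb E\kappa(S_{\tau_\gamma})\,d\gamma-4\epsilon NK-c\log K.$$

The integrand is at least $\mathcal R\kappa(s_0)$. For large $N$ this equals $1/C$ if $s_0$ is viable, and it is at least $Np_*$ otherwise. Hence no rate above $C$ is achievable with $p_e\to0$.

### 3.2 Unsafe inputs

From now on we take the hypotheses of Theorem 1, so that $\epsilon\le1/K$. If the state is observed, then in Sections 3 and 4 we treat all states as viable and all inputs as safe. By Lemma 4 this does not change $F$.

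Let $\rho_w$ be the first time $t$ at which $\pi_t(w)>0$ and message $w$ prescribes an unsafe next input. In the observed case $\rho_w=\infty$. The next lemma shows that only a few messages can afford an unsafe input at any one time.

**Lemma 6.** There are sets $\mathcal E(y_1^t)$ of at most $c$ messages each such that

$$\mathbb P\big(\rho_W<\infty,\ W\notin\mathcal E(Y_1^{\rho_W})\big)\le c\,\epsilon.\tag{9}$$

Moreover, $\mathbb P(\rho_W<\tau)\le c/K$.

### 3.3 A binary hypothesis test contained in every scheme

At time $\tau$, many messages still share the true state. One of them, drawn at random, must be rejected almost completely before it stops using safe inputs.

**Lemma 7.** Suppose that $\ell=L-6\log K>0$. There is an event $G\in\mathcal G_\tau$ with $\mathbb P(G^c)\le c/K$, and on $G$ a random message $W'$, with the following properties.

- Given $\mathcal G_\tau$, the message $W'$ is independent of the later outputs.
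- The messages $W$ and $W'$ have the same state at time $\tau$, and $\rho_W,\rho_{W'}\ge\tau$.
- Let $\Lambda_t$ be the log-likelihood ratio of $W$ against $W'$ based on $Y_{\tau+1}^t$, and let $\sigma=T\wedge\rho_{W'}$. Then $\mathbb P(G,\ \Lambda_\sigma<\ell)\le c/K$.

## 4 Markov decision problems with stopping time horizons

### 4.1 The time needed to separate two hypotheses

Let $V_N=\mathcal R(\varphi_0\wedge N)$. Along the pair chain, let $\Lambda_t$ be the log-likelihood ratio of the first hypothesis against the second. It starts at zero and equals $+\infty$ at $\dagger$.

**Lemma 8.** For every initial pair $z$, every policy, every stopping time $\sigma$ of finite mean and every $\ell>0$,

$$\mathbb E\sigma\ge\ell\,V_N(z)-N\ell\,\mathbb P(\Lambda_\sigma<\ell)-c.$$

### 4.2 Proof of Part 1 of Theorem 1

Choose $c_0$ with $F(K,L)\le c_0K$ whenever $L\le\Gamma K$. We may assume that $\mathbb ET\le c_0K$, since otherwise there is nothing to prove. Put $v(s)=V_N(s,s)$ for viable $s$, and $v(s)=0$ otherwise. Choose $N$ so large that $Np_*>c_0$, and that $\kappa(s)=1/C(s)$ and $v(s)=V(s)$ on $\mathcal S_+$. A rule that can stop outside $\mathcal S_+$ pays at least $Np_*K>F(K,L)$ under the cost $K\kappa+Lv$. Lemma 1(c) therefore gives

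$$\mathcal R(K\kappa+Lv)(s_0)=F(K,L).\tag{10}$$

Suppose first that $L>6\log K$. On the event $G$ of Lemma 7, condition on $\mathcal G_\tau$ and $W'$. The states of $W$ and $W'$ then follow the pair chain from $(S_\tau,S_\tau)$ until time $\sigma\le T$. Lemmas 7 and 8, with $\ell\le\Gamma K$, give

$$\mathbb E[T-\tau]\ge L\,\mathbb Ev(S_\tau)-c\log K.\tag{11}$$

If $L\le6\log K$, then (11) holds trivially because $v\le N$.

Both hypotheses of the pair chain may use the same safe input. Hence $v(S_{t\wedge\rho_W})$ is a bounded $\mathcal G$-submartingale, by Lemma 1(c). Since $\mathbb P(\rho_W<\tau)\le c/K$,

$$\mathbb Ev(S_\tau)\ge\mathbb Ev(S_{\tau_\gamma})-c/K,\qquad0\le\gamma\le K'.$$

Average this over $\gamma$, insert it in (11), and add Lemma 5. We obtain

$$\mathbb ET\ge\frac1{K'}\int_0^{K'}\mathbb E\big[K\kappa(S_{\tau_\gamma})+Lv(S_{\tau_\gamma})\big]\,d\gamma-c\log K.$$

The random message together with $\tau_\gamma$ is a randomized policy with a stopping time of finite mean. By (10), the integrand is at least $F(K,L)$. ∎

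## 5 An asymptotically optimal scheme

The scheme is built from a code and a test. We allow common randomness at first and remove it at the end.

**Lemma 9 (communication).** Let $s$ lie in a component $A$ with $C_A>0$, let $0<\delta<1$, and let $\gamma=\log(M/\delta)$ be large. There is a random code that starts and ends at $s$ and uses only internal inputs. For each message, its error probability is at most $\delta$ and its mean duration is at most $\gamma/C_A+c\log\gamma$.

For the test, start the pair chain at $(s,s)$ with $s\in\mathcal S_+$, and follow a rule that attains $V(s)$. If the rule stops in a component $B\ne\{\dagger\}$, continue with actions that attain the maximum in (3). This defines a *confirming* strategy $f_0$ and a *denying* strategy $f_1$. The second uses only safe inputs. The receiver accepts as soon as $\Lambda_t\ge\ell$, and rejects as soon as $\Lambda_t\le-\ell'$.

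**Lemma 10 (confirmation).** Let $\ell,\ell'\ge1$. Under $f_0$, the test rejects with probability at most $e^{-\ell'}$ and has mean duration at most $\ell V(s)+c$. Under $f_1$, it accepts with probability at most $e^{-\ell}$ and has mean duration at most $c\ell'$. If $V(s)=0$, one may take $\ell=\infty$, with $\ell V(s)=0$.

**Proof of Part 2 of Theorem 1.** Put $\epsilon_1=\epsilon/K^2$ and $L_1=\log(1/\epsilon_1)$. The scheme has four steps.

1. Follow a rule that attains $F(K,L)$. Its inputs do not depend on the message, so both ends know the state $s\in\mathcal S_+$ at which it stops.
2. Send the message with the code of Lemma 9, taking $\delta=1/K$. By feedback, both ends know the tentative decision.
3. Run the test with $\ell=L_1$ and $\ell'=3L_1$. The transmitter uses $f_0$ if the tentative decision is correct, and $f_1$ otherwise. On acceptance, the receiver stops and outputs that decision.
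4. On rejection, the receiver assumes that $f_1$ was used, which determines a viable current state. Steer from that state to $\mathcal S_+$ by a rule. Send the message again with an independent code from Lemma 9, taking $\delta=\epsilon_1$. Cut this step off after $\lceil\epsilon_1^{-2}\rceil$ channel uses. If $f_0$ was in fact used, the inputs in this step are arbitrary.

A false acceptance has probability at most $\epsilon_1$, and a false rejection at most $\epsilon_1^3$. After a correct rejection, Step 4 would have mean duration at most $cK$ without the cutoff. It therefore fails with probability at most $\epsilon_1+cK\epsilon_1^2$. In total, $p_e\le c\epsilon_1$.

Step 1 has bounded mean duration. Given $s$, Step 2 takes mean time at most $K/C(s)+c\log K$. Step 3 with a correct tentative decision takes at most $L_1V(s)+c$. A wrong tentative decision has probability at most $1/K$, and is followed by mean time at most $cK$. A false rejection contributes at most $\epsilon_1^3\lceil\epsilon_1^{-2}\rceil\le1$. Averaging over $s$ gives

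$$\mathbb ET+p_e/\epsilon_1\le F(K,L)+c\log K.$$

Some realization of the common randomness satisfies the same inequality. It has the required mean duration, and $p_e\le cK\epsilon_1\le\epsilon$ for large $K$. Assumption 1 was not used. ∎

**Proof of Part 3.** In Step 1, use the rule that gives $(a,0)$. It stops in a component $A$ on which $V=0$. In Step 3, use the rule constructed at the end of the proof of Lemma 4, with $\ell=\infty$ and $\ell'=\log K$. A wrong decision is then never accepted. After a rejection, the state is in $A$ and is known at both ends, so Steps 2 and 3 can be repeated with a fresh code. Each round has mean duration at most $K/C_A+c\log K$, and ends in rejection with probability at most $2/K$. Hence $\mathbb ET\le aK+c\log K$, and some realization of the codes does at least as well. ∎

**Proof of (7).** Suppose that $E$ is achievable at rate $R$, and let $0<E'<E$. Fano's inequality gives $(1-p_e)K-\log2\le\mathbb ET\log|\mathcal Y|$. Thus $K/\mathbb ET$ stays bounded, and eventually it stays away from zero. Part 1, applied with $L=E'\,\mathbb ET$ and divided by $\mathbb ET$, gives $F(R,E')\le1$ in the limit. Hence $F(R,E)\le1$.

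Conversely, if $F(R,E)\le1$, then Part 2 with $L=EK/R$ shows that $E$ is achievable. Finally, $F(R,E)\le1$ holds exactly when $aR+bE\le1$ for some $(a,b)\in\mathcal P$. ∎

## 6 Examples

**A corner and a jump.** Take states $1,2$, initial state $1$, binary outputs, and inputs $0,1,*$. In state $1$ the channel is binary symmetric with crossover probability $1/4$. In state $2$, inputs $0$ and $1$ give output $1$ with probabilities $10^{-6}$ and $1/2$. The input $*$ has the same output law as $0$ and moves the state permanently to $2$.

The two components have capacities $C_1\approx0.131$ and $C_2\approx0.223$. Each pair $(i,j)$ is a component of the pair chain, and

$$D_{11}\approx0.55,\qquad D_{12}\approx9.80,\qquad D_{21}\approx1.39,\qquad D_{22}\approx6.21.$$

Thus $V(1)=1/D_{12}$ and $V(2)=1/D_{22}$, so that

$$E(R)=\max\big\{D_{12}(1-R/C_1),\ D_{22}(1-R/C_2)\big\}.$$

There is a corner near $R=0.076$. Below it, $E(R)$ exceeds the Burnashev exponents of both states. The optimal scheme there confirms by staying in state $1$ and denies by moving to state $2$.

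If the next state is appended to the output, then $V(1)=0$. The reliability function becomes infinite for $R\le C_1$, and equals $D_{22}(1-R/C_2)$ for $C_1<R<C_2$.

**The order of the remainder.** Consider a noiseless binary channel with a third symbol $*$. This symbol is reproduced exactly on its first use and acts as $0$ afterwards. The state is observed, and $F(K,L)=K/\log2$. The $n2^{n-1}$ words of length $n$ with exactly one $*$ form a zero-error code. The least mean decoding time is therefore at most $F(K,L)-\log_2K+c$. So the term $c\log K$ in Part 1 cannot be replaced by $o(\log K)$.

**The role of Assumption 1.** Keep state $1$ of the first example, with $*$ leading to state $2$. In state $2$, let the output be $1$ with probability $10^{-6}$ for every input, and let $*$ lead to an absorbing state $3$. In state $3$ the output is a fair coin. State $2$ forms a component and is neither viable nor dead. Only state $1$ is viable, so (7) would give $E(R)\le\log4$.

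However, one can do better. First send the message in state $1$ with error probability $M^{-2}$, which takes mean time $3K/C_1+O(\log K)$. Then confirm by sending ones, or deny by moving to state $2$, using a sequential test with $\ell=L$ and $\ell'=2K$. After a rejection, message $w$ waits for $w$ slots before moving to state $3$.

Slots of length $O(K+L)$ let the receiver find $w$ with error probability at most $\epsilon$, by Hoeffding's inequality. This last stage lasts $O(M(K+L))$ channel uses but has probability at most $2M^{-2}$, so its contribution to the mean is negligible. Removing common randomness as in Section 5 gives $E(R)\ge9.79\,(1-3R/C_1)$. This exceeds $\log4$ at small rates, so (7) fails for this channel.

## 7 Conclusions

We have determined the variable-length reliability function of every finite-state Markov channel with feedback and state information at both ends. The result extends to unifilar channels with a hidden state under Assumption 1(ii). Burnashev's line is replaced by an envelope of lines, obtained from the component capacities and two finite stopping problems.

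Three questions remain open here. The first is the coefficient of $\log K$ in the decoding time. The second is the reliability function of unifilar channels that violate Assumption 1, where a rare but exponentially long retransmission can be useful. The third is the extension to non-ergodic channels whose state the transmitter cannot compute.

## Appendix A. Proofs for Section 2

**Proof of Lemma 1.** (a) The support of an invariant law splits into recurrent classes, each of which is an end component. So the linear program that maximizes the mass of external pairs over invariant laws has value zero. Its dual gives a function $h$ with

$$\mathbf 1\{(z,u)\text{ external}\}+\mathbb E[h(z')|z,u]\le h(z).$$

Given any past, the expected number of future external steps is thus at most $c$. Now $J^2$ is at most twice the sum, over external steps, of the number of external steps from that one on. Hence $\mathbb EJ^2\le c$.

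(b) This is the average-reward optimality equation for a finite communicating model [13, Chapters 8 and 9].

(c) Let $\varphi$ be finite, and add a cost $\delta>0$ per step. This gives a finite shortest-path problem in which stopping is always possible and never stopping has infinite cost. Such a problem has an optimal rule [4]. There are finitely many rules, so letting $\delta\to0$ shows that one attains $\mathcal R\varphi$.

For general $\varphi$, take $N$ above all its finite values, with $Np_*>\mathcal R\varphi(z)$. An optimal rule for $\varphi\wedge N$ then never stops where $\varphi=\infty$, which proves the first statement.

For finite $\varphi$, the function $\mathcal R\varphi$ satisfies the stated inequalities, because one may stop at once or first take one step. By optional stopping it dominates every other solution. In a component, the set where it is largest cannot be left by internal actions, so it is the whole component. ∎

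**Proof of Lemma 2.** Replace each external input on $A$ by a copy of an internal one. Write $r\xrightarrow{\mathbf y}r'$ if some input word leads from $r$ to $r'$ while producing the output word $\mathbf y$ with positive probability.

Call an ordered pair $(r,r')$ *resolvable* if there are words $\mathbf x,\mathbf x',\mathbf y$ of one length, possibly zero, with the following property. The output $\mathbf y$ is possible from $r$ under $\mathbf x$, and either it is impossible from $r'$ under $\mathbf x'$, or the two end states agree. The definition implies:

(∗) If $(r,r')$ is unresolvable and $r\xrightarrow{\mathbf y}q$, then $r'\xrightarrow{\mathbf y}q'$ for some $q'$, and $(q,q')$ is unresolvable for every such $q'$.

We claim that $(r,r')$ is resolvable whenever $s\xrightarrow{\mathbf y}r$ and $s\xrightarrow{\mathbf y}r'$. Suppose not. Choose $\mathbf y'$ with $r\xrightarrow{\mathbf y'}s$, and put $\mathbf z=\mathbf y\mathbf y'$ and $r_0=s$. Then $r_0\xrightarrow{\mathbf z}r_0$. By (∗), also $r_0\xrightarrow{\mathbf z}r_1$ for some $r_1$ with $(r_0,r_1)$ unresolvable. Repeated use of (∗) gives states $r_k\xrightarrow{\mathbf z}r_{k+1}$ with $(r_0,r_k)$ unresolvable for all $k\ge1$. Applying (∗) to the word $\mathbf z^i$ shows that $(r_i,r_{i+k})$ is unresolvable. So all the $r_i$ are distinct, which is impossible.

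Both ends now keep one *track* for each state that can be reached from $s$ with the outputs seen so far. The transmitter knows which track is true. A round has one slot for each ordered pair of tracks. In that slot, the two tracks prescribe the words $\mathbf x,\mathbf x'$ that resolve their current states, and all other tracks prescribe a fixed word. A track is deleted when the output is impossible for it, and tracks in the same state are merged. The claim applies at every slot.

Slots have length at most some constant $m$. Consider a round that starts with at least two tracks, and a slot whose first track is the true one. Either the number of tracks has already dropped in this round, or it drops in this slot with probability at least $\lambda^m$. So one track remains after bounded mean time. Both ends then know the state, and a rule steers it to $s'$. ∎

**Proof of Lemma 3.** Let $\bar I_n=\max_{s\in A}I_n(s)$. Revealing $S_n$ gives $\bar I_{n+m}\le\bar I_n+\bar I_m+\log|\mathcal S|$. By subadditivity, $C_A=\lim\bar I_n/n$ exists and $\bar I_n\ge nC_A-\log|\mathcal S|$.

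Next, use an optimal random strategy for $n$ steps, reset to a state attaining $\bar I_m$, and use an independent optimal strategy for the time that remains. Each step spent on the reset loses at most $\log|\mathcal Y|$. Hence

$$I_{n+m}(s)\ge I_n(s)+\bar I_m-c.$$

With $n=0$ this gives $I_m(s)\ge\bar I_m-c$. It also shows that $\bar I_n-c$ is superadditive, so that $\bar I_n\le nC_A+c$.

Let $Q^n$ be the optimal output law for $I_n(s)$. By [8, Theorem 4.5.1],

$$D(P_{s,f}\|Q^n)\le I_n(s)\tag{12}$$

for every internal $f$, with equality on the support of an optimal random strategy. Let $\sigma\le m\le n$. After time $\sigma$, replace $f$ by the internal continuation with the largest divergence from $Q^n(\cdot|Y_1^\sigma)$. The largest divergence from any fixed law is at least the capacity, here $I_{n-\sigma}(S_\sigma)\ge(n-\sigma)C_A-c$. The chain rule and (12) now give (4) with $Q^n$ in place of $Q_s$.

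Let $Q_s$ be a limit of the $Q^n$ along a subsequence on which all finite marginals converge. Lower semicontinuity of divergence gives (4) for bounded $\sigma$. For general $\sigma$, the divergences stopped at $\sigma\wedge m$ increase to the divergence stopped at $\sigma$. ∎

**Proof of Lemma 4.** Let $s\in A$ with $C_A>0$, and restrict both hypotheses to internal inputs of $A$. By the claim in the proof of Lemma 2, every pair reachable from $(s,s)$ can reach $\dagger$ or the diagonal. From the diagonal it can return to $(s,s)$.

If $\dagger$ is reachable, then uniformly random actions reach it in finite mean time, and $V(s)=0$. Otherwise the reachable pairs form an end component. One of its actions has $d>0$, since otherwise all internal strategies would have the same output law and $C_A$ would vanish. Uniformly random actions give that action positive frequency. So the component $B$ containing $(s,s)$ has $D_B>0$, and $V(s)\le1/D_B$.

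Now let the state be observed. Then $I(U;Y_1^n)\le\sum_tI(X_t;Y_t|S_{t-1})$. The summand is concave in the law of $(S_{t-1},X_t)$, and the average of these laws is invariant up to $O(1/n)$. This proves "$\le$" in (5). Conversely, draw $S_0$ and the inputs according to an invariant $\eta$. Then $I(U;Y_1^n|S_0)=nI(X;Y|S)\le\bar I_n$.

In the observed case, the pair chain stays on the diagonal until it reaches $\dagger$. Suppose that $A$ is closed and that, at each of its states, all inputs have the same output support. Then the diagonal over $A$ is a closed component, and the second input affects only the reward. This gives $V=1/D_A$ with $D_A$ as in (6).

In every other case $D_A=\infty$, and there are $r\in A$, an input $x$, an internal input $x'$ and an output $y$ with $P(y|r,x)>0=P(y|r,x')$. Away from $r$, let both hypotheses use a common internal input that steers toward $r$. At $r$, let them use $(x,x')$. The state stays in $A$ until $\dagger$ is reached, and this takes finite mean time. Hence $V=0$. Neither case changes if further inputs are allowed to the second hypothesis. ∎

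## Appendix B. Proofs for Sections 3 and 4

**Proof of Lemma 5.** Let $m_t=\max_{r\le t}\imath_r$. If $m_{t-1}<\gamma\le m_t$ and $t\le\tau$, then $\tau_\gamma=t$. Since $\mathbb P(\imath_\tau<K')\le4\epsilon$, it suffices to show that

$$\mathbb E\sum_{t=1}^{\tau}\kappa(S_t)(m_t-m_{t-1})\le\mathbb E\tau+c\log K.\tag{13}$$

Let $\bar P$ be the output law of the scheme. Let $\Xi$ be the maximum, over $0\le t\le T$, of the three quantities

$$-\log\bar P(Y_{t+1}|Y_1^t),\qquad\sup_{r\ge t}(\imath_t-\imath_r),\qquad\max_s\sup_{k\ge0}\log\frac{Q_s(Y_{t+1}^{t+k})}{\bar P(Y_{t+1}^{t+k}|Y_1^t)},$$

where $s$ ranges over the states in components. Given $\mathcal F_t$, each exceeds $z$ with probability at most $ce^{-z}$. For the last two this is Ville's inequality. A union bound gives $\mathbb P(\Xi>z)\le c(1+\mathbb ET)e^{-z}$, and so $\mathbb E\Xi^2\le c\log^2K$.

Split the time up to $\tau$ into $J$ external steps and at most $J+1$ runs of internal steps. An external step increases $m_t$ by at most $\Xi$. The endpoints $\alpha\le\omega$ of a run are $\mathcal G$-stopping times, and the run stays in one component $A$. On this run,

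$$m_\omega-m_\alpha\le\max_{\alpha\le r\le\omega}\imath_r-\imath_\alpha\le\imath_\omega-\imath_\alpha+\Xi\le\Delta+2\Xi,\qquad\Delta=\log\frac{\mathbb P(Y_{\alpha+1}^\omega|\mathcal G_\alpha)}{Q_{S_\alpha}(Y_{\alpha+1}^\omega)}.$$

By (4), $\mathbb E[\Delta|\mathcal G_\alpha]\le C_A\mathbb E[\omega-\alpha|\mathcal G_\alpha]+c$. The negative part of $\Delta$ has conditional mean at most $1$, so these bounds may be summed over the runs. On $A$, the function $\kappa$ is constant and $\kappa C_A\le1$. The left side of (13) is therefore at most

$$\mathbb E\tau+c\,\mathbb E[J+1]+3N\,\mathbb E[(J+1)\Xi].$$

Lemma 1(a) and the Cauchy–Schwarz inequality give (13). ∎

**Proof of Lemma 6.** Only case (ii) of Assumption 1 needs proof. Start with the set of dead states, and repeatedly add every state at which each input has a possible successor in the current set. Call the final set $\mathcal A$.

At each state outside $\mathcal A$, some input keeps the state outside $\mathcal A$. These inputs lead in finite mean time to a recurrent class. Its states lie in a component and are not dead, so they are viable. Hence every state outside $\mathcal A$ is viable. It follows that any strategy which begins with an unsafe input has a possible output word, of length at most $m=|\mathcal S|+1$, that ends in a dead state.

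Fix $y_1^t$. For each message with $\rho_w=t$, choose such a word $\mathbf y$ and its dead state $r$, and group the messages by $(\mathbf y,r)$. There are at most $c$ groups. In each group choose a message $w^*$ that maximizes the likelihood $P_w(y_1^t\mathbf y)$. Let $\mathcal E(y_1^t)$ consist of these messages.

After the output $y_1^t\mathbf y$, all messages in the group produce the same output law. So the decision has a law $q$ common to the group, whether or not the decoder has already stopped. The group's contribution to $Mp_e$ from outputs that begin with $y_1^t$ is at least

$$\sum_wP_w(y_1^t\mathbf y)\,(1-q(w))\ge\sum_{w\ne w^*}P_w(y_1^t\mathbf y)\ge\lambda^m\sum_{w\ne w^*}P_w(y_1^t).$$

The events $\{W=w,\ \rho_w=t,\ Y_1^t=y_1^t\}$ are disjoint. Summing over groups and histories proves (9).

For $t<\tau$ we have $t<T$ and $\pi_t(W)<K^{-4}$. Hence the probability that $W\in\mathcal E(Y_1^t)$ for some $t<\tau$ is at most $cK^{-4}\mathbb ET$. Together with (9), this proves the second statement. ∎

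**Proof of Lemma 7.** Let $\mathcal W_t(s)$ be the set of messages $w$ that have $\pi_t(w)>0$, are in state $s$ at time $t$, and satisfy $\rho_w\ge t$ and $\pi_r(w)<K^{-4}$ for all $r<t$. Let $\beta_t(s)$ be its posterior probability at time $t$, and let $q_t=\bar P(Y_t|Y_1^{t-1})$. Define

$$G=\{\rho_W\ge\tau,\ \ q_\tau\beta_\tau(S_\tau)\ge K^{-2}\}.$$

If $\rho_W\ge\tau$, then $W\in\mathcal W_\tau(S_\tau)$. Given $\mathcal F_{t-1}$, the probability that $Y_t=y$ and $W\in\mathcal W_t(s)$ is the value of $q_t\beta_t(s)$ at $Y_t=y$. Summing over $y$, $s$ and $t\le T$, and using Lemma 6, we get

$$\mathbb P(G^c)\le c/K+|\mathcal S||\mathcal Y|K^{-2}\,\mathbb ET\le c/K.$$

On $G$, every $w\in\mathcal W_\tau(S_\tau)$ has $\pi_\tau(w)\le K^{-4}/q_\tau\le K^{-2}\beta_\tau(S_\tau)$. Draw $W'$ from $\mathcal W_\tau(S_\tau)\setminus\{W\}$ with law $\nu$ proportional to $\pi_\tau$. Then $\nu(w)\le2K^{-2}$ and $\nu(w)\le\pi_\tau(w)/\pi_\tau(W)$. Writing $\Lambda_t(w)$ for the value of $\Lambda_t$ when $W'=w$, Bayes' rule gives

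$$\nu(w)\,\mathbf 1\{\Lambda_t(w)<\ell\}\le\nu(w)\,e^{\ell-\Lambda_t(w)}\le e^\ell\,\frac{\pi_t(w)}{\pi_t(W)},\qquad t\ge\tau.\tag{14}$$

Let $H$ be the event that $\pi_t(W)\ge K^{-5}$ for all $t\ge\tau$. Ville's inequality gives $\mathbb P(H^c)\le4\epsilon+1/K$. On $G\cap H$, the event $\Lambda_\sigma<\ell$ can occur in three ways.

- If $\sigma=T$, sum (14) at $t=T$ over $w\ne W$. By (8), the probability is at most $2\epsilon\,e^\ell K^5$.
- If $\sigma=\rho_{W'}<T$ and $W'\notin\mathcal E(Y_1^\sigma)$, sum (14) over the pairs $(t,w)$ with $\rho_w=t$ and $w\notin\mathcal E(Y_1^t)$. The expected sum of the $\pi_t(w)$ is the left side of (9). So the probability is at most $c\epsilon\,e^\ell K^5$.
- If $\sigma<T$ and $W'\in\mathcal E(Y_1^\sigma)$, then $W'$ lies in a set of at most $cT$ messages determined by the outputs. The probability is at most $cK^{-2}\mathbb ET$.

Since $\epsilon\,e^\ell=K^{-6}$, each bound is at most $c/K$. ∎

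**Proof of Lemma 8.** Let $\sigma'=\sigma\wedge\inf\{t:\Lambda_t\ge\ell\}$. Let $h$ be the function in (3) on each component, and zero elsewhere. Put

$$\Phi_t=V_N(Z_t)\,\big(\ell-\Lambda_t-h(Z_t)\big),$$

with $\Phi_t=0$ at $\dagger$. Away from $\dagger$, the increments of $\Lambda$ are at most $\log(1/\lambda)$ in absolute value.

On a component $B$, the function $V_N$ is constant and $V_ND_B\le1$. By (3), an internal step therefore lowers $\Phi$ by at most $1$ in conditional mean. At an external step before $\sigma'$, we have $\ell-\Lambda_t>0$, and $V_N$ does not decrease in conditional mean. Such a step lowers $\Phi$ by at most $c$ in conditional mean.

Since $|\Phi_t|\le N\ell+c(1+t)$, optional stopping applies. With Lemma 1(a), it gives

$$\mathbb E\Phi_{\sigma'}\ge\ell V_N(z)-\mathbb E\sigma'-c.$$

On the other hand, $\Phi_{\sigma'}\le c+N(\ell+\Lambda_{\sigma'}^-)\mathbf 1\{\Lambda_{\sigma'}<\ell\}$, where $\Lambda^-$ is the negative part. Ville's inequality for $e^{-\Lambda_t}$ gives $\mathbb E\Lambda_{\sigma'}^-\le1$. Finally, $\Lambda_{\sigma'}<\ell$ implies $\sigma'=\sigma$. Combining these facts proves the lemma. ∎

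## Appendix C. Proofs for Section 5

**Proof of Lemma 9.** Transmit in blocks of length $n=\lceil\gamma\rceil$, and reset to $s$ between blocks and at the end. For each message and each block, draw an independent strategy from an optimal law for $I_n(s)$. Count only channel uses inside blocks. Their outputs have law $Q$, the product of copies of $Q^n$. Let $\jmath_t(w)$ be the log-likelihood ratio of message $w$ against $Q$. The decoder stops when some $\jmath_t(w)$ first reaches $\gamma$, and outputs that message.

The strategies of a false message are independent of the outputs, so its $e^{\jmath_t(w)}$ is a supermartingale. The error probability is thus at most $Me^{-\gamma}=\delta$.

Write $\jmath_t=\jmath_t(W)$, and let $\zeta$ be the first time that $\jmath_t\ge\gamma$. Let $\zeta^+$ be the end of the block containing $\zeta$. The block increments of $\jmath$ are independent, identically distributed and bounded, with mean $I_n(s)\ge nC_A-c>0$. Hence $\mathbb E\zeta^+<\infty$, and Wald's identity gives

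$$\mathbb E\jmath_{\zeta^+}\ge(C_A-c/n)\,\mathbb E\zeta^+.\tag{15}$$

Consider a time $t$ with $k$ steps left in its block. Given the true strategy and $Y_1^t$, the expected remaining increment $\psi_t$ is the divergence of the continuation from $Q(\cdot|Y_1^t)$. The true strategy attains equality in (12). Its continuation must therefore maximize this divergence among all continuations from $S_t$. So $\psi_t$ depends only on $(Y_1^t,S_t)$.

Let $\beta_t$ be the conditional probability of the actual state given $Y_1^t$, averaged over the random strategy. Let $Q'$ be the law of the rest of the block given $(Y_1^t,S_t)$. Then $Q(\cdot|Y_1^t)\ge\beta_tQ'$. Averaging over the strategy given $(Y_1^t,S_t)$ yields

$$\psi_t\le I_k(S_t)+\log(1/\beta_t)\le kC_A+c+\log(1/\beta_t).\tag{16}$$

Put $\xi_t=-\log\mathbb P(Y_t,S_t|Y_1^{t-1})$. Then $\jmath_t+\log(1/\beta_t)\le\jmath_{t-1}+\xi_t$, and $\mathbb P(\xi_t>z)\le|\mathcal S||\mathcal Y|e^{-z}$. The tail bound gives

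$$\mathbb E\xi_\zeta\le2\,\mathbb E\log\zeta+\sum_t\mathbb E(\xi_t-2\log t)^+\le2\log\mathbb E\zeta+c.$$

Subtract (16) at time $\zeta$ from (15), and use $\jmath_{\zeta-1}<\gamma$ and $\zeta^+\le\zeta+n$. This gives

$$(C_A-c/n)\,\mathbb E\zeta\le\gamma+2\log\mathbb E\zeta+c.$$

For large $\gamma$ it follows first that $\mathbb E\zeta\le c\gamma$, and then that $\mathbb E\zeta\le\gamma/C_A+c\log\gamma$. The mean number of resets is at most $\mathbb E\zeta/n+1\le c$, and each has bounded conditional mean duration. ∎

**Proof of Lemma 10.** The two error bounds follow from Ville's inequality.

Under $f_0$, the rule stops at a time $\theta$ with $\mathbb E\theta\le c$. If it stops at $\dagger$, the test is over. If it stops in $B$, then $D_B>0$ and $\Lambda_\theta\ge-c\theta$. From then on, $\Lambda_t+h(Z_t)-D_Bt$ is a martingale with bounded increments. The remaining time needed to reach $\ell$ thus has conditional mean at most $(\ell+c+c\theta)/D_B$. Averaging gives the bound $\ell V(s)+c$.

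The two strategies have a finite common memory, consisting of the pair state and a flag that records whether $\theta$ has passed. From every reachable memory state other than $\dagger$, we have $\Lambda_t\to\infty$ almost surely under $f_0$. So there are $m$ and $\varrho<1$ such that, from each of these states, the two laws of the next $m$ outputs have Bhattacharyya coefficient at most $\varrho$. Therefore

$$P_{s,f_1}(\Lambda_t>-\ell')\le e^{\ell'/2}\sum_{y_1^t}\sqrt{P_{s,f_0}(y_1^t)\,P_{s,f_1}(y_1^t)}\le e^{\ell'/2}\varrho^{\lfloor t/m\rfloor}.$$

Summing the minimum of this bound and $1$ over $t$ shows that the mean duration under $f_1$ is at most $c\ell'$. ∎

## References

[1] A. Anastasopoulos and J. Wu, "Variable-length codes for channels with memory and feedback: error-exponent upper bounds," arXiv:1701.06678, 2017.

[2] A. Anastasopoulos and J. Wu, "Variable-length codes for channels with memory and feedback: error-exponent lower bounds," arXiv:1701.06681, 2017.

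[3] P. Berlin, B. Nakiboğlu, B. Rimoldi and E. Telatar, "A simple converse of Burnashev's reliability function," *IEEE Trans. Inf. Theory*, vol. 55, 2009.

[4] D. P. Bertsekas and J. N. Tsitsiklis, "An analysis of stochastic shortest path problems," *Math. Oper. Res.*, vol. 16, 1991.

[5] M. V. Burnashev, "Data transmission over a discrete channel with feedback. Random transmission time," *Probl. Peredachi Inf.*, vol. 12, no. 4, 1976.

[6] G. Como, S. Yüksel and S. Tatikonda, "On the error exponent of variable-length block-coding schemes over finite-state Markov channels with feedback," arXiv:0707.2014, 2007. Journal version: *IEEE Trans. Inf. Theory*, vol. 55, pp. 2139–2160, 2009.

[7] L. de Alfaro, *Formal Verification of Probabilistic Systems*, Ph.D. thesis, Stanford University, 1997.

[8] R. G. Gallager, *Information Theory and Reliable Communication*, Wiley, 1968.

[9] M. Heidari, A. Anastasopoulos and S. S. Pradhan, "Upper bounds on the feedback error exponent of channels with states and memory," arXiv:2202.09933, 2022.

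[10] B. Nakiboğlu and R. G. Gallager, "Error exponents for variable-length block codes with feedback and cost constraints," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[11] H. Permuter, P. Cuff, B. Van Roy and T. Weissman, "Capacity of the trapdoor channel with feedback," *IEEE Trans. Inf. Theory*, vol. 54, 2008.

[12] Y. Polyanskiy, H. V. Poor and S. Verdú, "Feedback in the non-asymptotic regime," *IEEE Trans. Inf. Theory*, vol. 57, 2011.

[13] M. L. Puterman, *Markov Decision Processes*, Wiley, 1994.

[14] K. W. Ross and R. Varadarajan, "Multichain Markov decision processes with a sample path constraint: a decomposition approach," *Math. Oper. Res.*, vol. 16, 1991.

[15] N. F. Travers and J. P. Crutchfield, "Exact synchronization for finite-state sources," arXiv:1008.4182, 2010.

[16] H. Yamamoto and K. Itoh, "Asymptotic performance of a modified Schalkwijk–Barron scheme for channels with noiseless feedback," *IEEE Trans. Inf. Theory*, vol. 25, 1979.

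[17] R. C. Yavas, "A tight second-order converse bound for variable-length feedback codes," arXiv:2609.11368, 2026.

[18] R. C. Yavas and V. Y. F. Tan, "Variable-length feedback codes over known and unknown channels with non-vanishing error probabilities," arXiv:2401.16726, 2024.
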